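# How Much Must the End Stage Measure? Exact Conditional Knockoffs from Random Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The end stage of a multi-stage study is asked to confirm a few candidate variables conditionally on all $p$ covariates. Conditional knockoffs can do this, but they take the whole covariate vector as input. This paper asks how many covariates have to be measured, assuming that they take finitely many values and have a known, strictly positive distribution. We show that a random panel for each individual yields exact conditional knockoffs, so that derandomized knockoffs keeps its finite-sample bound on the per family error rate (PFER).

For a binary candidate with an effect of known direction on a binary response, we find the exact limit of the best power that adaptive studies with a given measurement budget achieve against weak effects. In Ising models with an interaction matrix of bounded operator norm and local fields of bounded second moment, confirming a sufficiently weak effect $\beta$ takes on the order of $(1+L)^2/\beta^2$ measurements, where $L$ is the $\ell_1$ norm of the candidate's interactions. Random panels attain this order, whereas a panel common to all individuals must contain every neighbor.

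For hidden Markov models with uniformly positive transitions, the expected number of markers per candidate and individual is bounded independently of the sample size and of $p$. Drawing $M$ conditionally independent knockoff copies raises it to $O(\log M)$, and this order cannot be improved uniformly in $p$.

## 1 Introduction

Model-X knockoffs (Barber and Candès, 2015; Candès et al., 2018) tests whether a response depends on a covariate once all other covariates are taken into account. Ren, Wei and Candès (2023) derandomized this procedure and built from it a workflow for multi-stage genome-wide association studies (GWAS). An early stage produces a set $\mathcal C$ of candidates, and the end stage tests
$$\mathcal H_j:\quad Y\perp\!\!\!\perp X_j\mid X_{-j},\qquad j\in\mathcal C,$$
where $X_{-j}$ contains every other marker, candidate or not. They stress that dropping the non-candidates would change the scientific question. Accordingly, their knockoffs for the candidates are computed from the complete genotype.

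A traditional reason for working in stages, however, is that the later stage types far fewer markers (Skol et al., 2006). The same concern arises whenever each covariate requires its own assay. Can the end stage keep the original question without measuring all the original variables?

The obvious answer is to measure the Markov blanket of the candidates. For a hidden Markov model (HMM), this is in general the entire chromosome. Truncating it is unsafe, since an omitted marker can reproduce a weak effect exactly (Proposition 2). We show that the blanket is nonetheless the wrong measure of cost once the panel may vary at random between individuals.

**An overview of the contributions.** The covariates have finite alphabets and a known positive distribution. Statements about power concern a binary candidate, a binary response and an effect of known direction.

- *Exact inference.* A random panel turns each $\mathcal H_j$ into a model-X hypothesis about measured variables only. The reduction is exact for every response model, and we bound both its cost and its loss of information (Theorem 1).
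- *The smallest budget.* For every covariate distribution, we determine the limiting power of the best adaptive study against weak effects (Theorem 2). For Ising models obeying two boundedness conditions, the required budget is of order $(1+L)^2/\beta^2$ for small $\beta$, however many neighbors the candidate has. Derandomized knockoffs on non-adaptive random panels attains this order (Theorem 3).
- *The price of derandomization.* For HMMs with uniformly positive transitions, $M$ conditionally independent knockoff copies cost $O(\log 2M)$ markers per candidate and individual (Theorem 4). For a symmetric binary HMM, every nondegenerate sampler needs order $\min(p,\log 2M)$ markers (Theorem 5).

## 2 A framework for knockoffs with partial measurements

**Conditional knockoffs.** Let $X=(X_1,\dots,X_p)$ have probability mass function $P>0$ on a finite product set. The individuals are i.i.d. copies of $(X,Y)$, and $\mathcal C\subseteq[p]$ has been fixed using independent data. A *conditional knockoff* is a vector $\widetilde X_{\mathcal C}$, independent of $Y$ given $X$, such that the law of $(X_{\mathcal C},\widetilde X_{\mathcal C})$ given $X_{-\mathcal C}$ is unchanged when any candidate is swapped with its copy.

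Derandomized knockoffs runs a base procedure on $M$ such copies and reports the candidates selected in at least a fraction $\eta$ of the runs. We take the base procedure to be $v$-knockoffs (Janson and Su, 2016). It visits the knockoff statistics in decreasing order of magnitude and selects the positive ones until it has met $v$ negative ones.

**Random panels.** Choose a core panel $B_0\supseteq\mathcal C$ and a finite expansion
$$\log P(x)=\phi_{\rm out}(x_{-\mathcal C})+\phi_{\rm core}(x_{B_0})+\sum_a\phi_a(x_{A_a}),\qquad |\phi_a|\le c_a, \tag{1}$$
where $A_a\subseteq[p]$. Every $P$ has such expansions, and the useful ones have small $c_a$. Given tuning parameters $\lambda_a>0$, set
$$\psi_a=\lambda_a+c_a+\phi_a,\qquad \Lambda_a=\lambda_a+2c_a,$$
so that $\lambda_a\le\psi_a\le\Lambda_a$.

> **Algorithm 1: Knockoffs from a random panel**
>
> For each individual, independently:
>
> 1. Draw independent counts $N_a^+\sim\mathrm{Poisson}(\Lambda_a)$. Measure the covariates in $B_0$ and in each $A_a$ with $N_a^+>0$.
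> 2. Independently for each $a$, draw $N_a\sim\mathrm{Bin}(N_a^+,\psi_a(X)/\Lambda_a)$.
> 3. Let $B=B_0\cup\bigcup_{a:N_a>0}A_a$. Record $X_{\mathcal C}$ and $Z=(N,X_{B\setminus\mathcal C})$. Discard $N^+$ and the other measurements.
> 4. Apply to $X_{\mathcal C}$ any knockoff sampler for the distribution
> $$P_Z(x_{\mathcal C})\ \propto\ e^{\phi_{\rm core}(x_{B_0})}\prod_{a:N_a>0}\psi_a(x_{A_a})^{N_a},$$
> in which the non-candidates are held at their recorded values.

The panel in Step 1 does not depend on the data, so it can be drawn before any assay is run. Feature importance statistics may use the responses, the candidates, their knockoffs and $Z$. They may not use what Step 3 discards.

**Two ways to repeat.** One can obtain $M$ copies by repeating Step 4 alone. This needs no further measurements, and the selection frequencies converge to a function of the recorded data. One can instead repeat all four steps. The copies are then independent given $X$, as in Ren et al. (2023), and the frequencies converge to a function of the complete covariates and responses. Section 5.2 determines what this stronger form of derandomization costs.

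**Connections to prior literature.** The standard exact samplers for HMMs and graphical models take complete covariate vectors as input (Sesia et al., 2019; Bates et al., 2021; Ren et al., 2023). The later derandomization of Ren and Barber (2024) changes the aggregation rule and keeps this input. Huang and Janson (2020) also build knockoffs after conditioning on an extra statistic, in order to handle unknown parameters.

Measuring different covariates on different people is familiar from two-phase and split questionnaire designs (Robins et al., 1994; Raghunathan and Grizzle, 1995). Mareis and Drton (2026) optimize such designs for causal estimation. Cesa-Bianchi et al. (2011) sample a few attributes per example for linear prediction, where $\ell_1$ norms also appear. The minimax constant of Section 4.1 is in the tradition of Chernoff (1959), and its converse uses the local asymptotic approach to adaptive designs of Armstrong (2022). To our knowledge, the measurement cost of testing $\mathcal H_j$ has not been determined before.

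**Comparisons with minibatch samplers.** The Poisson variables in Algorithm 1 are those of Zhang and De Sa (2019), who use them to perform a Gibbs update with $O(L^2)$ factor evaluations; see also Fukui and Todo (2009). Theorem 1(c) is an analogue of their spectral gap comparison. We use these variables as a study design, and condition on them.

Zhang, Cooper and De Sa (2020) prove a quadratic lower bound for stateless exact minibatch Metropolis–Hastings algorithms on a worst-case target. The lower bound in Theorem 3 holds for *each* regular Ising model and for *every* adaptive test, whether or not it samples anything.

## 3 Theoretical guarantees: exact type-I error control

**Theorem 1.** *Algorithm 1 has the following properties for every law of $Y$ given $X$.*

*(a) The law of $X_{\mathcal C}$ given $(X_{-\mathcal C},N)$ is $P_Z$, and the output is a conditional knockoff. For every $G\subseteq\mathcal C$,*
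$$Y\perp\!\!\!\perp X_G\mid X_{-G}\quad\Longrightarrow\quad Y\perp\!\!\!\perp X_G\mid (X_{\mathcal C\setminus G},Z). \tag{2}$$

*(b) The expected number of measurements per individual is at most $|B_0|+\sum_a\Lambda_a|A_a\setminus B_0|$.*

*(c) Let $j\in\mathcal C$ and $\varepsilon_j=\sum_{a:j\in A_a}c_a^2/\lambda_a$. For every function $f$,*
$$\mathbb E\big[\operatorname{Var}(f(X_j)\mid X_{\mathcal C\setminus j},Z)\,\big|\,X_{-j}\big]\ \ge\ e^{-\varepsilon_j}\operatorname{Var}(f(X_j)\mid X_{-j}).$$

For (a), Poisson thinning shows that, given $(X,Y)$, the $N_a$ are independent Poisson variables with means $\psi_a(X)$. The factor $e^{-\psi_a}$ in their mass function cancels the factor $e^{\phi_a}$ in $P$, so
$$\mathbb P(X=x,N=\mathbf n)\ \propto\ e^{\phi_{\rm out}(x_{-\mathcal C})+\phi_{\rm core}(x_{B_0})}\prod_a\frac{\psi_a(x_{A_a})^{n_a}}{n_a!}. \tag{3}$$
This identifies the conditional law as $P_Z$. The pair $(X_{\mathcal C},\widetilde X_{\mathcal C})$ is therefore swap invariant given $(X_{-\mathcal C},N)$, and hence given $X_{-\mathcal C}$.

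Under the hypothesis in (2), including $Y$ multiplies (3) by a kernel that does not involve $x_G$. The law of $X_G$ given $(X_{-G},N,Y)$ is then $P_Z(\cdot\mid X_{\mathcal C\setminus G})$, which proves (2). Part (b) follows from $\mathbb P(N_a^+>0)\le\Lambda_a$. Part (c) is proved in Appendix A.1.

**Corollary 1.** *With either way of repeating Algorithm 1, the number $V$ of true hypotheses $\mathcal H_j$ rejected by derandomized knockoffs obeys $\mathbb E[V]\le v/\eta$.*

Indeed, each run is an ordinary model-X analysis of the covariates $(X_{\mathcal C},Z)$, with $Z$ serving as its own knockoff. By (2), each true $\mathcal H_j$ is null in that analysis. A run of $v$-knockoffs makes at most $v$ false selections on average (Janson and Su, 2016). Markov's inequality for the selection frequencies then gives the claim, as in Ren et al. (2023). Since (2) allows sets $G$, the argument also covers clusters of markers.

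### 3.1 Guarantees on power

In all statements about power, $X_j$ and $Y$ take values in $\{-1,1\}$. A response model is then a function $g(x)=\mathbb E[Y\mid X=x]$, and $\mathcal H_j$ says that $g$ does not depend on $x_j$. Write $\xi_j=X_j-\mathbb E[X_j\mid X_{-j}]$. For $\beta>0$, the alternatives of strength $\beta$ are
$$\mathcal A_\beta=\big\{g:\ |g|\le1,\ \ g\text{ is nondecreasing in }x_j,\ \ \mathbb E[g(X)\xi_j]\ge\beta\big\}.$$
We think of the direction of the effect as supplied by the early stage. The dependence of $g$ on the other covariates is otherwise arbitrary.

**Proposition 1.** *Suppose $\varepsilon_j\le1$. For each of $n$ individuals, run Steps 1–3 once and draw $M$ independent values $\widetilde X_j^l$ from $P_Z(\cdot\mid X_{\mathcal C\setminus j})$. Reject $\mathcal H_j$ if*
$$W^l=\sum_{i=1}^nY_i(X_{ij}-\widetilde X^l_{ij})>0\qquad\text{for all }l\in[M].$$
*This test has level at most $1/(M+1)$, and power at least $1-Me^{-n\beta^2/60}$ throughout $\mathcal A_\beta$.*

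This is a conditional randomization test (Candès et al., 2018). When $\mathcal C=\{j\}$, it is also derandomized knockoffs with $v=\eta=1$. With several candidates, taking $M+1\ge|\mathcal C|/\alpha$ controls the family-wise error rate at level $\alpha$.

### 3.2 Why a common panel is not enough

Suppose everyone is measured on the same set $A$, where $j\in A\ne[p]$. Let
$$\delta_A=\min_{z}\ d_{\rm TV}\big(\mathcal L(X_{-A}\mid X_j=1,X_{A\setminus j}=z),\ \mathcal L(X_{-A}\mid X_j=-1,X_{A\setminus j}=z)\big).$$

**Proposition 2.** *If $\|g\|_\infty\le\delta_A/2$, then some model obeying $\mathcal H_j$ gives $(X_A,Y)$ the same law as $g$ does. Consequently, no level-$\alpha$ test based on the panel $A$ has power above $\alpha$ against $g$, at any sample size.*

This includes the simple additive effect $g(x)=\tau x_j$ whenever $\tau\le\delta_A/2$. Both propositions are proved in Appendix A.2.

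## 4 Theoretical guarantees: the smallest budget

We now allow a much larger class of designs. A *study* enrolls any fixed finite number of individuals and sees all their responses for free. It then measures entries $X_{ik}$ one at a time. Each choice may depend on the responses, on all earlier measurements and on an independent random seed. The study may return to an individual as often as it likes. It has *level $\alpha$* if it rejects with probability at most $\alpha$ under every model obeying $\mathcal H_j$.

### 4.1 Arbitrary covariate distributions

A *tree* $T$ is a deterministic adaptive rule for measuring distinct coordinates of one individual. Let $R_T$ be the set of coordinates it measures, and put $r_T=\mathbb E|R_T|$. Write $\mathbb E[g\mid T]$ for the conditional expectation of $g(X)$ given what the tree sees. Define
$$\|g\|_\circ^2=\max_{T\text{ nonempty}}\frac{\operatorname{Var}(\mathbb E[g\mid T])}{r_T}$$
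and
$$\kappa=\min\big\{\|g\|_\circ:\ g\text{ is real valued and nondecreasing in }x_j,\ \mathbb E[g(X)\xi_j]=1\big\}.$$
There are finitely many trees, and one of them measures everything. Thus $\|\cdot\|_\circ$ is a norm on the mean-zero functions, and the minimum is attained and positive.

Let $\mathrm{Pow}(m,\beta)$ be the supremum, over level-$\alpha$ studies making at most $m$ measurements, of the smallest power on $\mathcal A_\beta$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2.** *For every fixed $P$, $\alpha\in(0,1)$ and $t>0$,*
$$\lim_{m\to\infty}\mathrm{Pow}(m,t/\sqrt m)=\Phi(\kappa t-z_\alpha).$$

Thus $\kappa^2$ is the information that one measurement provides about $\mathcal H_j$. The proof, in Appendix A.3, approaches the limit by drawing a tree independently for each individual. Adapting to the responses or to other individuals therefore gains nothing asymptotically.

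### 4.2 Ising models

Let $P(x)\propto\exp(\tfrac12x^\top Jx+b^\top x)$ on $\{-1,1\}^p$, where $J$ is symmetric with zero diagonal. The local fields are $h_k(x)=b_k+\sum_lJ_{kl}x_l$. Call the model *$K$-regular* if
$$\|J\|_{\rm op}\le K\qquad\text{and}\qquad\max_k\mathbb E[h_k(X)^2]\le K^2.$$
Neither sparsity nor high temperature is required. Let $d$ be the number of neighbors of $j$, and let $L=\sum_k|J_{jk}|$.

**Theorem 3.** *For each $K$ there are constants $c,C>0$ such that every $K$-regular Ising model has the following properties.*

*(a) With $\mathcal C=\{j\}$, the test of Proposition 1 can be run with at most $(1+L)^2$ expected measurements per individual.*

*(b) Let $0<\beta\le c(1+L)/(1+d)$. Any level-$\alpha$ study that makes at most $m$ expected measurements under every response model has power at most*
$$\alpha+\frac{C\beta\sqrt m}{1+L}$$
*against some member of $\mathcal A_\beta$.*

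*(c) The constant in Theorem 2 obeys $c(1+L)\le1/\kappa\le4(1+L)$.*

For (a), take $B_0=\{j\}$, with one term $\phi_k=J_{jk}x_jx_k$ and $\lambda_k=L|J_{jk}|$ for each neighbor $k$. Then $\varepsilon_j\le1$, and Theorem 1(b) gives the cost $1+L^2+2L$. The other parts are proved in Appendix A.4.

Fix $\alpha$ and a target power in $(\alpha,1)$. For $\beta$ in the range of part (b), Proposition 1 and Theorem 3 show that the smallest expected budget is
$$\Theta\!\left(\frac{(1+L)^2}{\beta^2}\right),$$
with constants depending only on $K$, $\alpha$ and the target power.

A common panel behaves differently. The two laws defining $\delta_A$ have a likelihood ratio proportional to $e^{2h_j}$. Hence $\delta_A>0$ as soon as $A$ omits one neighbor, and detecting arbitrarily weak effects requires all $d$ of them.

For example, consider a star centered at $j$ with $b=0$ and equal interactions $\theta\in(0,d^{-1/2}]$. It is 2-regular, since $\|J\|_{\rm op}\le1$ and $\mathbb E[h_j^2]\le\theta^2(d+d^2\theta^2)\le2$. The optimal budget is of order $\sqrt d/\beta^2$ when $\theta=d^{-3/4}$, and of order $1/\beta^2$ when $\theta=1/d$. In both cases, a common panel needs $d+1$ measurements on every individual once $\beta$ is small enough.

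## 5 Application to multi-stage GWAS

### 5.1 Random panels for hidden Markov models

Let $X$ follow an HMM with a finite hidden chain $U_1,\dots,U_p$. Assume that the initial law, the transition matrices $Q_t$ and the emission probabilities are positive. For a positive matrix $Q$, set
$$D(Q)=\max_{u,u',w,w'}\log\frac{Q(u,w)Q(u',w')}{Q(u,w')Q(u',w)}.$$
Take $\Delta>0$ with $D(Q_t)\le\Delta$ for all $t$, and put $\rho=\tanh(\Delta/4)<1$.

**Theorem 4.** *Let $\varepsilon\in(0,1]$ and $M\ge1$. Algorithm 1 can be tuned so that $\varepsilon_j\le\varepsilon$ for every candidate, and so that $M$ independent runs together measure at most*
$$\frac{C\,|\mathcal C|}{1-\rho}\,\log\frac{2M}{\varepsilon(1-\rho)}$$
*distinct markers per individual in expectation. Here $C$ is a universal constant.*

The design, given in Appendix A.5, types everyone on a fixed window around each candidate. A random subsample is also typed on longer intervals. This is reminiscent of Kalikow's (1990) representation of a process with infinite memory by one with random finite memory. If only Step 4 is repeated, the bound applies with $M=1$ for any number of knockoff copies.

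### 5.2 The price of derandomization

For lower bounds we use the *symmetric binary HMM*. Here $U_t,X_t\in\{-1,1\}$, the state $U_1$ is uniform, and
$$\mathbb E[U_{t+1}\mid U_t]=\gamma_1U_t,\qquad\mathbb E[X_t\mid U_t]=\gamma_2U_t,\qquad\gamma_1,\gamma_2\in(0,1).$$

**Theorem 5.** *Consider this model with $p\ge2$ and $\mathcal C=\{j\}$.*

*(a) Suppose a level-$\alpha$ test based on a common panel $A\ni j$ has power above $\alpha$ throughout $\mathcal A_\beta$. Then $|A|\ge c\min\{p,\log(1/\beta)\}$, where $c>0$ depends only on $\gamma_1,\gamma_2$.*

*(b) Suppose a sampler, possibly adaptive, outputs $M$ conditional knockoffs of $X_j$ that are i.i.d. given $X$ and obey $\mathbb P(\widetilde X_j\ne X_j)\ge\pi_0>0$. Then it measures at least $c\min\{p,\log 2M\}$ markers in expectation, where $c>0$ depends only on $\gamma_1,\gamma_2,\pi_0$.*

The proof is in Appendix A.6. Take $\varepsilon=1$ in Theorem 4, and let Step 4 be an independent draw from $P_Z$. Theorem 1(c) gives $\mathbb P(\widetilde X_j\ne X_j)\ge(1-\gamma_2^2)/(2e)$. The bounds in Theorems 4 and 5(b) therefore match in their dependence on $M$ and $p$.

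## 6 Discussion

The end stage can test the original conditional hypotheses exactly without measuring the whole Markov blanket on every individual. In regular Ising models, the cost of confirming a weak effect is governed by the squared $\ell_1$ norm of the interactions, and adaptivity improves on random-panel knockoffs by at most a constant factor.

**Unbounded interactions.** The boundedness in (1) cannot simply be dropped. Suppose $X$ is a nondegenerate Gaussian vector whose precision matrix has a nonzero $(j,k)$ entry, with $k\ne j$. Then any exact conditional knockoff sampler for $\mathcal C=\{j\}$ almost surely measures $X_k$ whenever $\widetilde X_j\ne X_j$.

To see this, fix the coordinates other than $j$ and $k$. Let $S(u,\cdot)$ be the sub-probability law of the output when $X_j=u$ and $X_k$ is not measured. It does not depend on $x_k$. Let $\varphi_\mu$ be the normal density of $X_j$ given $X_{-j}$, whose mean $\mu$ ranges over $\mathbb R$ as $x_k$ varies. The knockoff has the same conditional density, so for disjoint compact intervals $I,I'$ and almost every $\mu$,
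$$\int_I\varphi_\mu(u)S(u,I')\,du\le\int_{I'}\varphi_\mu(u)\,du.$$
Sending $\mu$ to infinity on the side of $I$ forces $\int_IS(u,I')\,du=0$. Intervals with rational endpoints give the claim.

**Future work.** We have not evaluated these designs on data. The constant in Theorem 4 uses a worst-case contraction rate and may be very large for realistic haplotype models, so a bound based on typical forgetting rates would be useful. We also do not know when exact knockoffs can attain the sharp constant of Theorem 2.

## A Proofs of the main results

For a coordinate $X_k$ with values in $\{-1,1\}$, write
$$\xi_k=X_k-\mathbb E[X_k\mid X_{-k}],\qquad\nu_k=\operatorname{Var}(X_k\mid X_{-k}),\qquad\partial_kF=\tfrac12(F|_{x_k=1}-F|_{x_k=-1}).$$
Since $F-x_k\partial_kF$ does not depend on $x_k$,
$$\mathbb E[\xi_kF]=\mathbb E[\nu_k\,\partial_kF]. \tag{4}$$

### A.1 Proof of Theorem 1(c)

Fix $X_{-j}$. Let $\pi_u$ be the conditional probability that $X_j=u$, let $q_u$ be the law of $N$ in that case, and set $\bar q=\sum_u\pi_uq_u$. By part (a), $X_j$ has the same law given $(X_{\mathcal C\setminus j},Z)$ as given $(X_{-j},N)$. The left side of (c) is therefore
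$$\frac12\sum_{u,u'}\pi_u\pi_{u'}(f(u)-f(u'))^2\sum_{\mathbf n}\frac{q_u(\mathbf n)q_{u'}(\mathbf n)}{\bar q(\mathbf n)}.$$
By Cauchy–Schwarz, the inner sum is at least
$$\Big(\sum_{\mathbf n}\sqrt{q_u(\mathbf n)q_{u'}(\mathbf n)}\Big)^2=\exp\Big\{-\sum_a\big(\sqrt{\psi_a(u,X_{-j})}-\sqrt{\psi_a(u',X_{-j})}\big)^2\Big\}.$$
A term in the exponent vanishes unless $j\in A_a$, and it is then at most $(2c_a)^2/(4\lambda_a)$. The inner sum is thus at least $e^{-\varepsilon_j}$. Replacing the inner sum by one gives $\operatorname{Var}(f(X_j)\mid X_{-j})$. ∎

### A.2 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Under $\mathcal H_j$, condition on $(Y,X_{\mathcal C\setminus j},Z)$ for every individual. By (2), the sum $\sum_iY_iX_{ij}$ and its $M$ knockoff versions are i.i.d. The first is the strict maximum with probability at most $1/(M+1)$.

Given $(X_{-j},N)$, the variables $X_j$ and $\widetilde X_j$ are i.i.d. For any $g$ with $\partial_jg\ge0$, Theorem 1(c) and (4) give
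$$\mathbb E[g(X)(X_j-\widetilde X_j)]=\mathbb E\big[\partial_jg\cdot\operatorname{Var}(X_j\mid X_{-j},N)\big]\ge e^{-1}\,\mathbb E[g(X)\xi_j]. \tag{5}$$
Under $g\in\mathcal A_\beta$, each $W^l$ is therefore a sum of $n$ i.i.d. terms in $[-2,2]$ with mean at least $\beta/e$. Hoeffding's inequality gives $\mathbb P(W^l\le0)\le\exp\{-n\beta^2/(8e^2)\}$. Since $8e^2<60$, a union bound completes the proof. ∎

**Proof of Proposition 2.** We may assume $\delta_A>0$. Fix $X_{A\setminus j}=z$. Choose an event $E$ concerning $X_{-A}$ whose conditional probabilities $e_\pm$ given $X_j=\pm1$ obey $e_+-e_-\ge\delta_A$. Let $g_\pm=\mathbb E[g(X)\mid X_j=\pm1,X_{A\setminus j}=z]$, and define
$$g_0=\frac{g_+(\mathbf 1_E-e_-)+g_-(e_+-\mathbf 1_E)}{e_+-e_-}.$$
Doing this for every $z$ defines a function of $x_{-j}$ with $|g_0|\le2\|g\|_\infty/\delta_A\le1$. It satisfies $\mathbb E[g_0\mid X_A]=\mathbb E[g\mid X_A]$, and this conditional mean determines the law of $(X_A,Y)$. ∎

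### A.3 Proof of Theorem 2

**Attaining the limit.** Work in the space of mean-zero functions. The open ball $\{\|g\|_\circ<\kappa\}$ is disjoint from the convex set
$$\mathcal K=\{g:\partial_jg\ge0,\ \mathbb E[g\xi_j]=1\}.$$
Separating the two gives a mean-zero function $q$ such that
$$\mathbb E[gq]\le\|g\|_\circ/\kappa\ \text{ for all }g,\qquad\mathbb E[gq]\ge1\ \text{ for }g\in\mathcal K.$$
The set $\mathcal K$ is invariant under adding any mean-zero function of $x_{-j}$. Hence $\mathbb E[gq]=0$ under $\mathcal H_j$. Centering and scaling show that $\mathbb E[gq]\ge\beta$ on $\mathcal A_\beta$.

For each tree $T$, consider the mean-zero functions of what $T$ sees that have $L^2(P)$ norm at most $r_T^{-1/2}$. The norm $\|\cdot\|_\circ$ is the support function of the union of these compact convex sets. So $\kappa q$ belongs to its convex hull, which means that
$$q=\sum_Tq_T,\qquad\sum_T\sqrt{r_T}\,\|q_T\|_2\le1/\kappa,$$
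where $q_T$ can be computed from what $T$ sees.

For each individual, draw a tree with probability $\pi_T\propto\|q_T\|_2/\sqrt{r_T}$, and compute $\hat q=q_T(X)/\pi_T$. Then $\mathbb E[\hat q\mid X]=q(X)$. The mean cost $\bar r=\sum_T\pi_Tr_T$ and the second moment $\tau^2=\mathbb E[\hat q^2]$ satisfy
$$\bar r\,\tau^2=\Big(\sum_T\sqrt{r_T}\,\|q_T\|_2\Big)^2\le\kappa^{-2}.$$

Fix $\delta\in(0,1)$ and enroll $n=\lfloor(1-\delta)m/\bar r\rfloor$ individuals. Accept if the budget runs out. This event has a probability that is independent of $g$ and tends to zero. Otherwise, reject when
$$\sum_iY_i\hat q_i>(z_\alpha+\delta)\tau\sqrt n.$$
The summands are uniformly bounded, with second moment $\tau^2$ and mean $\mu=\mathbb E[gq]$. By the Berry–Esseen theorem, the study has level $\alpha$ for all large $m$.

On $\mathcal A_{t/\sqrt m}$ we have $\sqrt n\,\mu/\tau\ge\sqrt{1-\delta}\,\kappa t-o(1)$. Use Berry–Esseen when $\mu\le m^{-1/4}$, and Chebyshev's inequality otherwise. The power is then uniformly at least $\Phi(\sqrt{1-\delta}\,\kappa t-z_\alpha-\delta)-o(1)$. Now let $\delta\downarrow0$.

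**The likelihood ratio of a study.** Let $\mathbb P_0$ be the model in which $Y$ is a fair sign independent of $X$. Let $\mathbb P_1$ have regression function $\beta g$, where $\mathbb Eg=0$ and $\beta\|g\|_\infty\le1/2$. The responses are fair signs under both. Given $Y_i$, the $i$th covariate vector has mass function $P(x)$ under $\mathbb P_0$, and $P(x)(1+\beta Y_ig(x))$ under $\mathbb P_1$.

For a partial assignment $\omega$, put $G(\omega)=\mathbb E[g(X)\mid X\text{ agrees with }\omega]$. Given the seed and the responses, a possible history occurs exactly when each individual $i$ agrees with the assignment $\omega^{(i)}$ revealed in that history. The likelihood ratio of the history is therefore
$$\prod_i\big(1+\beta Y_iG(\omega^{(i)})\big). \tag{6}$$

**No study does better.** Let $g$ be a mean-zero minimizer in the definition of $\kappa$, and let $\beta=t/\sqrt m$. Then $\beta g\in\mathcal A_\beta$ for large $m$. Consider any sequence of level-$\alpha$ studies. By adding individuals and measurements that are ignored, we may assume that each makes exactly $m$ measurements.

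Suppose measurement $s$ changes the assignment of individual $i$ from $\omega_s$ to $\omega_s'$. It multiplies (6) by $1+\beta D_s$, where
$$D_s=\frac{Y_i\,(G(\omega_s')-G(\omega_s))}{1+\beta Y_iG(\omega_s)}.$$
Under $\mathbb P_0$, the $D_s$ are uniformly bounded martingale differences. Their conditional variances are $\sigma_s^2(1+O(\beta))$, where $\sigma_s^2$ is the variance of $G(\omega_s')$ given the past.

To bound the sum of these variances, define the potential
$$\Psi(\omega)=\max_T\Big\{\operatorname{Var}\big(\mathbb E[g\mid\omega,T]\,\big|\,\omega\big)-\kappa^2\,\mathbb E\big[|R_T|\,\big|\,\omega\big]\Big\}.$$
The maximum is over trees on the coordinates left open by $\omega$, including the empty tree. Thus $\Psi\ge0$, and $\Psi(\emptyset)=0$ because $\|g\|_\circ=\kappa$. One competing tree makes measurement $s$ and then continues optimally. The law of total variance gives
$$\Psi(\omega_s)\ge\sigma_s^2-\kappa^2+\mathbb E_0[\Psi(\omega_s')\mid\text{past}].$$
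Summing over $s$,
$$\sum_{s\le m}(\sigma_s^2-\kappa^2)\le\sum_{s\le m}\big(\Psi(\omega_s)-\Psi(\omega_s')\big)+\sum_{s\le m}\big(\Psi(\omega_s')-\mathbb E_0[\Psi(\omega_s')\mid\text{past}]\big).$$
The first sum on the right telescopes for each individual and is nonpositive. The second is a martingale with bounded increments, so it is $O_{\mathbb P_0}(\sqrt m)$. Hence the sum $V_m$ of the conditional variances of the $D_s$ is at most $\kappa^2m+o_{\mathbb P_0}(m)$.

Fix $\sigma>\kappa$. As in Armstrong (2022), we enlarge the experiment to make its information converge. Supply $\lfloor(\sigma^2m-V_m)_+\rfloor$ further independent signs, with mean $0$ under $\mathbb P_0$ and mean $\beta$ under $\mathbb P_1$. Each contributes a factor $1+\beta D_s$ with $D_s=\pm1$.

There are $O(m)$ factors in all. The increments $\beta D_s$ are uniformly $O(m^{-1/2})$, and their conditional variances sum to $\sigma^2t^2+o_{\mathbb P_0}(1)$. The martingale central limit theorem gives $\beta\sum D_s\Rightarrow\mathcal N(0,\sigma^2t^2)$, and Chebyshev's inequality gives $\beta^2\sum D_s^2\to\sigma^2t^2$ in probability. The log likelihood ratio thus converges in law to $\mathcal N(-\sigma^2t^2/2,\sigma^2t^2)$.

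By the Neyman–Pearson lemma and Le Cam's third lemma, the limit superior of the power is at most $\Phi(\sigma t-z_\alpha)$. Let $\sigma\downarrow\kappa$. ∎

### A.4 Proof of Theorem 3

The lower bound uses an effect that is spread over the neighbors so thinly that no tree can collect it quickly. The following lemma is proved in Appendix B.1.

**Lemma 1.** *In a $K$-regular Ising model, let $f=\xi_j-\sum_{k\ne j}\operatorname{sign}(J_{jk})\,\xi_k$, with $\operatorname{sign}(0)=0$. Then $f$ has mean zero, is nondecreasing in $x_j$, and obeys*
$$\|f\|_\infty\le2(1+d),\qquad\mathbb E[f\xi_j]\ge c_K(1+L),\qquad\|f\|_\circ^2\le1+K+2K^2,$$
*where $c_K=\frac12\operatorname{sech}^4(4K)$.*

Set $g=f/\mathbb E[f\xi_j]$. The lemma gives $\kappa\le\|g\|_\circ\le C/(1+L)$, which is the first inequality in (c).

If $\beta\le c_K(1+L)/(4(1+d))$, then $\beta\|g\|_\infty\le1/2$ and $\beta g\in\mathcal A_\beta$. Write $G_i$ for $G(\omega^{(i)})$ at the end of the study. For $|u|\le1/2$ we have $-\log(1+u)\le-u+u^2$. By (6), the Kullback–Leibler divergence between the two laws of the history therefore obeys
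$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\sum_i\mathbb E_0\big[-\beta Y_iG_i+\beta^2G_i^2\big].$$
Condition on the seed, all responses and the covariates of everyone except $i$. The measurements on $i$ then follow a fixed tree $T$, and $X_i\sim P$. So $G_i=\mathbb E[g\mid T]$ has conditional mean zero and conditional second moment at most $\|g\|_\circ^2\,r_T$. Summing over $i$ gives $\mathrm{KL}\le\beta^2\|g\|_\circ^2\,m$. Pinsker's inequality proves (b).

For the second inequality in (c), let $g$ now be a mean-zero minimizer defining $\kappa$, and use the sampler from (a). Given its random seed, $X_j-\widetilde X_j$ is a function of the entries in a fixed panel. We apply (5), and then Cauchy–Schwarz, first conditionally on the seed and then over it:
$$e^{-1}\le\mathbb E[g(X)(X_j-\widetilde X_j)]\le\kappa\,\big(\mathbb E[\text{panel size}]\big)^{1/2}\big(\mathbb E[(X_j-\widetilde X_j)^2]\big)^{1/2}\le\sqrt2\,\kappa(1+L).$$
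Since $e\sqrt2<4$, the claim follows. ∎

### A.5 Proof of Theorem 4

For $s<t$, let
$$\phi_{st}(x_{s:t})=\log\frac{P(x_t\mid x_{s:t-1})}{P(x_t\mid x_{s+1:t-1})}.$$
Telescoping in $s$ gives $\log P(x)=\sum_t\log P(x_t)+\sum_{s<t}\phi_{st}$. The next bound is proved in Appendix B.2.

**Lemma 2.** $|\phi_{st}|\le\Delta\rho^{t-s-1}$.

Let $B_0$ consist of the markers within distance $w$ of $\mathcal C$. Put the terms whose interval misses $\mathcal C$ into $\phi_{\rm out}$. Put the remaining singletons, and the remaining intervals with $t-s\le w$, into $\phi_{\rm core}$. For every other interval, take $c_a=\lambda_a=\Delta\rho^{t-s-1}$, so that $\Lambda_a=3c_a$.

A marker lies in at most $\ell+1$ intervals with $t-s=\ell$, and each of them contains $\ell+1$ markers. Define
$$S_w=\sum_{\ell>w}(\ell+1)^2\Delta\rho^{\ell-1}.$$
Then $\varepsilon_j\le S_w$, and $M$ runs measure at most $|\mathcal C|(2w+1+3MS_w)$ distinct markers in expectation.

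We have $\Delta=4\operatorname{artanh}\rho\le4/(1-\rho)$ and $(\ell+1)^2\rho^{(\ell-1)/2}\le C/(1-\rho)^2$. Summing the remaining geometric series gives
$$S_w\le C(1-\rho)^{-4}e^{-(1-\rho)w/2}.$$
The smallest integer $w\ge0$ with $3MS_w\le\varepsilon$ therefore yields the stated bound. ∎

### A.6 Proof of Theorem 5

In this proof, constants may depend on $\gamma_1,\gamma_2$, and in (b) also on $\pi_0$. The conditional law of any marker given any set of other markers is a mixture of emission laws. It therefore gives each sign probability at least $(1-\gamma_2)/2$. In particular,
$$h(y)=\tfrac12\log\frac{P(X_j=1\mid X_{-j}=y)}{P(X_j=-1\mid X_{-j}=y)}$$
is bounded. The next lemma is proved in Appendix B.3.

**Lemma 3.** *There are $c>0$ and $r\in(0,1)$, depending only on $\gamma_1,\gamma_2$, such that $|h(y)-h(y')|\ge c\,r^{|k-j|}$ whenever $y$ and $y'$ differ exactly at $k$.*

**Proof of (a).** If $A\ne[p]$, it omits some $k$ with $|k-j|\le|A|$. Fix $X_{A\setminus j}$, and let $P_\pm$ be the two laws defining $\delta_A$. The ratio $P_+/P_-$ equals $e^{2h}$ times a constant bounded away from zero and infinity.

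Pair the configurations that differ only at $k$. By Lemma 3, the ratio differs by at least $cr^{|A|}$ within each pair. Each member also carries a fraction at least $(1-\gamma_2)/2$ of the pair's $P_-$ mass. Hence $\frac12\mathbb E_-|P_+/P_--1|\ge cr^{|A|}$, and so $\delta_A\ge cr^{|A|}$.

The function $g=\beta x_j/\mathbb E[\xi_j^2]$ has $\|g\|_\infty\le C\beta$. If $C\beta\le\delta_A/2$, then $g\in\mathcal A_\beta$, and Proposition 2 shows that the power against it is at most $\alpha$. Thus $r^{|A|}\le C\beta$. Since $|A|\ge1$, this implies $\log(1/\beta)\le C|A|$.

**Proof of (b).** Let $\pi(u,y)$ be the probability that $\widetilde X_j\ne u$ given $X_j=u$ and $X_{-j}=y$. Exchangeability gives $\pi(-1,y)=e^{2h(y)}\pi(1,y)$. If $y'$ differs from $y$ only at $k$, then
$$\pi(-1,y)-\pi(-1,y')=\big(e^{2h(y)}-e^{2h(y')}\big)\pi(1,y)+e^{2h(y')}\big(\pi(1,y)-\pi(1,y')\big).$$
By Lemma 3, at least one sign $u$ satisfies
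$$|\pi(u,y)-\pi(u,y')|\ge c\,\pi(1,y)\,r^{|k-j|}. \tag{7}$$

Run the sampler with the same seed on $(u,y)$ and $(u,y')$. The outputs agree unless $X_k$ is measured. The probability of measuring $X_k$ at $(u,y)$ is therefore at least the total variation distance between the two output laws.

Bernoulli laws with parameters $\pi,\pi'$ have Hellinger affinity at most $1-(\pi-\pi')^2/8$. Their $M$-fold products are thus at distance at least $1-\exp\{-M(\pi-\pi')^2/8\}$.

Exchangeability also gives $\pi_0\le2\,\mathbb E[\pi(1,X_{-j})]$, so $\pi(1,X_{-j})\ge\pi_0/4$ with probability at least $\pi_0/4$. Each sign $u$ has conditional probability at least $(1-\gamma_2)/2$. Combining these facts with (7),
$$\mathbb P(X_k\text{ is measured})\ge c\big(1-\exp\{-cMr^{2|k-j|}\}\big).$$
The right side is bounded below by a positive constant whenever $1\le|k-j|\le\max\{1,\log M/(2\log(1/r))\}$. There are at least $c\min\{p,\log 2M\}$ such markers. ∎

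## B Proofs of auxiliary lemmas

### B.1 Proof of Lemma 1

Write $f=\sum_ks_k\xi_k$ with $|s_k|\le1$. Here $\xi_k=X_k-\tanh h_k$ and $\nu_k=\operatorname{sech}^2h_k$. The claims about the mean and the supremum are immediate.

For $k\ne l$, the mean value theorem gives
$$\partial_k\xi_l=-J_{kl}\operatorname{sech}^2\zeta_{kl},\qquad|\zeta_{kl}-h_l|\le2|J_{kl}|\le2K. \tag{8}$$
It follows that $\partial_jf=1+\sum_{k\ne j}|J_{jk}|\operatorname{sech}^2\zeta_{jk}>0$.

For each $k$, Markov's inequality shows that $|h_j|\le2K$ and $|h_k|\le2K$ hold together with probability at least $1/2$. Thus $\mathbb E\nu_j\ge c_K$ and $\mathbb E[\nu_j\operatorname{sech}^2\zeta_{jk}]\ge c_K$. Equation (4) now gives $\mathbb E[f\xi_j]\ge c_K(1+L)$.

It remains to bound $\|f\|_\circ$. The argument extends the decision tree inequality of O'Donnell and Servedio (2007) beyond product measures, through a second-moment calculation like those used for the pseudolikelihood (Chatterjee, 2007).

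Fix a tree $T$ and write $R=R_T$. A leaf that does not measure $k$ is an event determined by $X_{-k}$, so $\xi_k$ has mean zero on it. Therefore $\mathbb E[f\mid T]=\mathbb E[\sum_{k\in R}s_k\xi_k\mid T]$. Let $I_{lk}$ indicate that $l$ and $k$ are both measured, with $l$ first. Jensen's inequality gives
$$\operatorname{Var}(\mathbb E[f\mid T])\le\sum_k\mathbb E[\mathbf 1_{\{k\in R\}}\xi_k^2]+2\sum_{l\ne k}s_ks_l\,\mathbb E[I_{lk}\xi_l\xi_k], \tag{9}$$
where the last sum is over ordered pairs.

Neither $\mathbf 1_{\{k\in R\}}$ nor $I_{lk}$ depends on $x_k$, because the tree decides to measure $k$ before seeing it. The first sum in (9) is thus $\sum_k\mathbb E[\mathbf 1_{\{k\in R\}}\nu_k]\le r_T$. For the second, (4) gives
$$\mathbb E[I_{lk}\xi_l\xi_k]=\mathbb E[I_{lk}\,\nu_k\,\partial_k\xi_l].$$
Since $\operatorname{sech}^2$ is 1-Lipschitz, (8) implies $|\partial_k\xi_l+J_{kl}\nu_l|\le2J_{kl}^2$.

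Set $u_k=s_k\nu_k\mathbf 1_{\{k\in R\}}$, and note that $I_{lk}+I_{kl}=\mathbf 1_{\{k,l\in R\}}$. The second term in (9) is then at most
$$-\mathbb E[u^\top Ju]+2\,\mathbb E\sum_{k,l\in R}J_{kl}^2\ \le\ (K+2K^2)\,r_T.$$
The last step uses $\|u\|_2^2\le|R|$ and the fact that each row of $J$ has Euclidean norm at most $K$. ∎

### B.2 Proof of Lemma 2

Birkhoff's (1957) contraction theorem states that positive matrices obey $D(QQ')\le D(Q)\tanh(D(Q')/4)$. Also, $D$ is unchanged by positive rescaling of rows or columns.

Let $\mu$ be the joint law of $(U_s,U_t)$ given $x_{s+1:t-1}$. Up to row scaling, its matrix is the product of $Q_s,\dots,Q_{t-1}$ with positive diagonal emission matrices in between. Hence $D(\mu)\le\Delta\rho^{t-s-1}$.

The product of the marginals of $\mu$ at $(u,w)$ is $\sum_{u',w'}\mu(u,w')\mu(u',w)$. By the definition of $D$, this is within a factor $e^{\pm D(\mu)}$ of $\mu(u,w)$. Summing against the emission probabilities at $s$ and $t$ preserves the comparison. The resulting ratio is
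$$\frac{P(x_s,x_t\mid x_{s+1:t-1})}{P(x_s\mid x_{s+1:t-1})\,P(x_t\mid x_{s+1:t-1})}=e^{\phi_{st}}.\qquad\blacksquare$$

### B.3 Proof of Lemma 3

Let $F_i(u)=\operatorname{artanh}(\gamma_i\tanh u)$ for $i=1,2$, and let $\theta=\operatorname{artanh}\gamma_2$. Half the log odds of $U_t$ given the markers to its left is a quantity $\mu_t$ that obeys
$$\mu_1=0,\qquad\mu_{t+1}=F_1(\mu_t+\theta x_t).$$
Define $\mu_t'$ in the same way from the right. Then $h=F_2(\mu_j+\mu_j')$.

Since $|F_1|\le\operatorname{artanh}\gamma_1$, all arguments lie in a fixed compact interval. On that interval, both derivatives $F_i'$ are at least some $r\in(0,1)$. Flipping $x_k$ changes one argument by $2\theta$. This change passes through $|k-j|$ applications of $F_1$ and one of $F_2$, so $h$ changes by at least $2\theta r^{|k-j|+1}$. ∎
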